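# SHARP ANCHORING CONDITIONS FOR THE TWO-STEP INERTIAL BREGMAN PROJECTION ALGORITHM AT THE CRITICAL STEPSIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the two-step inertial Bregman projection algorithm of Hao and Zhao for the consistent split feasibility problem still converges strongly if its stepsizes lie in $[\alpha/\|A\|^2,2\alpha/\|A\|^2]$ and tend to the upper endpoint. We give a necessary and sufficient condition on the Halpern weights for convergence on all problems, for all admissible kernels and inertial parameters. For the Euclidean kernel we give a second necessary and sufficient condition, which is strictly weaker. Whenever the first condition fails, we construct an infinite-dimensional problem and a kernel for which the iterates, with sufficiently small inertial parameters, do not even converge weakly.

**Keywords.** Split feasibility problem, Bregman projection, Halpern iteration, critical stepsize, counterexample.

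## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [4] asks for a point of

$$\Theta=\{\phi\in C: A\phi\in Q\}. \tag{1.1}$$

In [3], Byrne solved it by iterating $P_C(I-\sigma A^*(I-P_Q)A)$. This operator is averaged for $0<\sigma<2/\|A\|^2$. At $\sigma=2/\|A\|^2$ it is still nonexpansive, but it can have orbits of period two.

For a nonexpansive operator $T$, Halpern [9] studied the anchored iteration

$$\phi_{m+1}=\kappa_m u+(1-\kappa_m)T\phi_m,\qquad \kappa_m\to0,\quad \sum\kappa_m=\infty. \tag{1.2}$$

These conditions give strong convergence when $T$ is averaged and has a fixed point [5, 11]. For general $T$ they do not, as Suzuki [12] showed by an example. Wittmann [13] obtained convergence by adding $\sum|\kappa_{m+1}-\kappa_m|<\infty$, and Xu [14] by adding $\kappa_{m+1}/\kappa_m\to1$. Recent work continues to use slowly varying weights [2] or an open range of stepsizes [7].

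In [10], Hao and Zhao combined (1.2) with two inertial terms and with the Bregman projection of an $\alpha$-strongly convex kernel $e$; see Algorithm 3.1 below. They proved strong convergence under the restriction

$$0<\liminf\sigma_m\le\limsup\sigma_m<\frac{2\alpha}{\|A\|^2}. \tag{1.3}$$

Their iteration need not be nonexpansive, so the theorems of Wittmann and Xu do not cover the endpoint.

In this paper, we find exactly when the strict upper inequality in (1.3) can be replaced by convergence to the endpoint. Suppose that $\Theta\ne\emptyset$ and that $s_m=\sigma_m\|A\|^2/\alpha$ lies in $[1,2]$ and tends to $2$. Put $\omega_m=\kappa_m+2-s_m$. Call a sequence $\omega$-negligible if its sums over late intervals of $\omega$-mass at most one tend to zero. Consider the conditions

**(E)** $(-1)^m\kappa_m$ is $\omega$-negligible;

**(B)** $|\kappa_m-\beta_m-\beta_{m+1}|+\beta_m^2$ is $\omega$-negligible for some real sequence $\{\beta_m\}$.

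We prove that strong convergence on all problems, for all admissible inertial parameters, is equivalent to (E) for the Euclidean kernel and to (B) for the whole class of kernels in [10]. Both conditions hold for $\kappa_m=1/(m+1)$, so the endpoint itself is allowed for this choice.

The two conditions are different. For

$$s_m\equiv2,\qquad \kappa_m=\frac{2+(-1)^m\cos(m^p)}{4m},\qquad 0<p<1, \tag{1.4}$$

condition (E) always holds, whereas (B) holds exactly when $p>1/2$. The reason is that a Euclidean period-two oscillation, tested against a fixed vector, can change substantially only a bounded number of times. A Bregman kernel can keep turning it in phase with the weights.

Section 2 collects the tools. Section 3 proves the sufficiency of (B) and settles the Euclidean case. Section 4 constructs the counterexamples.

## 2. Preliminaries

Let $e:H\to\mathbb R$ be differentiable and $1$-strongly convex, and put

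$$B_e(x,y)=e(x)-e(y)-\langle\nabla e(y),x-y\rangle\ge\tfrac12\|x-y\|^2.$$

The map $(\nabla e)^{-1}$ is nonexpansive. The function $u\mapsto B_e(z,(\nabla e)^{-1}u)$ is convex, with gradient $(\nabla e)^{-1}u-z$. A point $\psi\in C$ equals the Bregman projection $\Pi_C^e(\nabla e)^{-1}u$ if and only if

$$\langle u-\nabla e(\psi),x-\psi\rangle\le0\qquad\text{for all }x\in C. \tag{2.1}$$

An *interval* of indices is a finite set of consecutive integers, and $\nu(I)=\sum_{m\in I}\nu_m$ is its $\nu$-mass.

**Definition 2.1.** Let $\nu_m>0$ and $\nu_m\to0$. A real sequence $\{a_m\}$ is *$\nu$-negligible* if

$$\sup\Big\{\Big|\sum_{m\in I}a_m\Big|:\ I\text{ an interval},\ \min I\ge n,\ \nu(I)\le1\Big\}\to0\qquad(n\to\infty).$$

Summable sequences and sequences of order $o(\nu_m)$ are $\nu$-negligible.

**Lemma 2.2.** *Let $\kappa_m\in(0,1)$ satisfy the conditions in (1.2), let $\{a_m\}$ be $\kappa$-negligible, and let $\varepsilon>0$. If $b_m\ge0$ and*

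$$b_{m+1}\le(1-\kappa_m)b_m+\varepsilon\kappa_m+a_m$$

*for all large $m$, then $\limsup b_m\le\varepsilon$.*

*Proof.* For large $n$, iteration gives

$$b_{N+1}\le b_n\prod_{j=n}^N(1-\kappa_j)+\varepsilon+\sum_{m=n}^Na_m\prod_{j=m+1}^N(1-\kappa_j).$$

Split $[n,N]$ from the right into intervals of $\kappa$-mass in $[1/2,1]$, the leftmost possibly smaller. On the $k$th interval, $k\ge0$, the products are monotone and at most $\exp(-k/2)$. By Abel summation, the last sum is bounded by a constant times the supremum in Definition 2.1. Let $N\to\infty$ and then $n\to\infty$. □

The next lemma is a qualitative form of the convex extension theorem of Azagra, Le Gruyer and Mudarra [1]. We include a proof.

**Lemma 2.3.** *Let $\{P_i\},\{q_i\}\subset H$ and $\{G_i\}\subset\mathbb R$ be bounded. Suppose that the numbers*

$$b_{ij}=G_i-G_j-\langle q_j,P_i-P_j\rangle$$

*are nonnegative and that $\inf\{b_{ij}:\|q_i-q_j\|\ge t\}>0$ for every $t>0$. Then there is a convex function $G:H\to\mathbb R$ with bounded, uniformly continuous gradient such that $\nabla G(P_i)=q_i$ for all $i$.*

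*Proof.* Let $\varrho(t)$ be the minimum of $1$ and the stated infimum, and take $R>\sup\|q_i\|$. The function

$$\Psi(t)=\frac1{2R}\int_0^t\varrho(s)\frac{s}{1+s}\,ds$$

is increasing and strictly convex, and $b_{ij}\ge\Psi(\|q_i-q_j\|)$. By compactness in two dimensions, $\Psi(\|\cdot\|)$ is uniformly convex on bounded sets. Hence

$$U(q)=\sup_i\{\langle P_i,q\rangle-G_i+\Psi(\|q-q_i\|)\}$$

is uniformly convex on the ball $\|q\|\le R$. Set $U=+\infty$ outside this ball.

The maximizer of $\langle P,q\rangle-U(q)$ is then unique and depends uniformly continuously on $P$. It is the gradient at $P$ of $G=U^*$. At $q=q_j$ the supremum defining $U$ is attained for $i=j$, so $P_j\in\partial U(q_j)$. Thus $\nabla G(P_j)=q_j$. □

## 3. Main Results: STRONG CONVERGENCE AT THE CRITICAL STEPSIZE

We keep assumptions (A1)–(A3) of [10] and replace (1.3) by (A4).

(A1) The kernel $e:H_1\to\mathbb R$ is an $\alpha$-strongly convex Legendre function which is uniformly Fréchet differentiable and bounded on bounded sets.

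(A2) $A\ne0$.

(A3) $\Theta\ne\emptyset$.

(A4) $s_m=\sigma_m\|A\|^2/\alpha\in[1,2]$ and $s_m\to2$.

**Algorithm 3.1** ([10]). *Let $\kappa_m\in(0,1)$ satisfy the conditions in (1.2). Let $\vartheta_m>0$ be summable with $\vartheta_m=o(\kappa_m)$, and let $\varpi\in(0,1/2]$. Take $\phi_0,\phi_1,\phi_2\in H_1$ and write $u_m=\nabla e(\phi_m)$.*

**Iterative step:** *For $m\ge2$, choose $0\le\tau_m\le\varpi_m\le\varpi$ with*

$$\varpi_m(\|u_{m-1}-u_m\|+\|u_{m-2}-u_{m-1}\|)\le\vartheta_m,$$

*and compute*

$$\begin{cases}\nabla e(\varphi_m)=u_m+\varpi_m(u_{m-1}-u_m)+\tau_m(u_{m-2}-u_{m-1}),\\ \psi_m=\Pi_C^e(\nabla e)^{-1}\big(\nabla e(\varphi_m)-\sigma_mA^*(I-P_Q)A\varphi_m\big),\\ u_{m+1}=\kappa_mu_1+(1-\kappa_m)\nabla e(\psi_m).\end{cases}\tag{3.1}$$

After rescaling $e$, $A$, $Q$ and $\vartheta_m$, we may assume that $\alpha=\|A\|=1$ and $\sigma_m=s_m$. Put

$$z=\Pi_\Theta^e(\phi_1),\qquad a=u_1-\nabla e(z),\qquad d_m=\varphi_m-\psi_m.$$

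**Lemma 3.2.** *Under (A1)–(A4), the iterates are bounded and the following statements hold.*

(i) *The sums $\sum_{m\in J}\|d_m+d_{m+1}\|^2$ are uniformly bounded over intervals with $\kappa(J)\le1$.*

(ii) *If $\kappa_m\langle a,d_m\rangle$ is $\omega$-negligible, then $\phi_m\to z$.*

*Proof.* Write $p_m=P_QA\varphi_m$, $y_m=A\varphi_m-p_m$ and $b_m=B_e(z,\varphi_m)$. Since $\langle y_m,Az-p_m\rangle\le0$, inequality (2.1) and the three-point identity give

$$B_e(z,\psi_m)\le b_m-\tfrac12\|d_m\|^2-s_m\|y_m\|^2+s_m\langle y_m,Ad_m\rangle\le b_m-E_m,$$

where

$$E_m=\|y_m-\tfrac12Ad_m\|^2+\tfrac14(\|d_m\|^2-\|Ad_m\|^2)+\tfrac{2-s_m}4\|d_m\|^2\ge0.$$

The first and third lines of (3.1) are convex combinations. Therefore $B_e(z,\phi_m)\le\max_{i\le2}B_e(z,\phi_i)$, and all iterates and their gradients are bounded. In particular,

$$\phi_{m+1}-\psi_m=O(\kappa_m),\qquad \varphi_{m+1}-\psi_m=O(\kappa_m+\kappa_{m+1}). \tag{3.2}$$

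Apply the gradient inequality for $u\mapsto B_e(z,(\nabla e)^{-1}u)$ to compare $\nabla e(\varphi_{m+1})$ with $u_{m+1}$, and then $u_{m+1}$ with $u_{m+1}-\kappa_ma$. This yields

$$b_{m+1}\le(1-\kappa_m)(b_m-E_m)+\kappa_m\langle a,\phi_{m+1}-z\rangle+O(\vartheta_{m+1}). \tag{3.3}$$

Hence $\sum_JE_m=O(1)$ whenever $\kappa(J)\le1$.

(i) Put $\bar\kappa_m=\kappa_{m-1}+\kappa_m+\kappa_{m+1}$. Testing (2.1) with $\psi_{m-1}$ and using (3.2), we get $s_m\langle y_m,Ad_m\rangle\ge\|d_m\|^2-O(\bar\kappa_m)$. Thus

$$\|d_m\|^2\le2\langle y_m,Ad_m\rangle+O(\bar\kappa_m). \tag{3.4}$$

By (3.2) again,

$$y_{m+1}+(p_{m+1}-p_m)=y_m-Ad_m+O(\bar\kappa_m). \tag{3.5}$$

Take squared norms, and use $\langle y_{m+1},p_{m+1}-p_m\rangle\ge0$ and (3.4). We obtain

$$\|y_{m+1}\|^2+\|p_{m+1}-p_m\|^2\le\|y_m\|^2+O(\bar\kappa_m). \tag{3.6}$$

So $\sum_J\|p_{m+1}-p_m\|^2=O(1)$. Since $\|y_m-\frac12Ad_m\|^2\le E_m$, equation (3.5) now gives $\sum_J\|A(d_m+d_{m+1})\|^2=O(1)$. Finally, $I-A^*A$ is positive semidefinite, so

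$$\|d_m+d_{m+1}\|^2\le\|A(d_m+d_{m+1})\|^2+8E_m+8E_{m+1}.$$

This proves (i).

(ii) We first show that $\kappa_m\langle a,d_m\rangle$ is also $\kappa$-negligible. Fix $\varepsilon\in(0,1)$ and a late interval $J$ with $\kappa(J)\le1$. Since $\omega_m\|y_m\|^2=O(\kappa_m+E_m)$, we have $\sum_J\omega_m\|y_m\|^2=O(1)$.

Split $J$ into intervals of $\omega$-mass in $[1/2,1]$, the last possibly smaller. If $\|y_m\|\ge\varepsilon$, then by (3.6) we have $\|y_i\|^2\ge\varepsilon^2/2$ on an interval ending at $m$ whose $\omega$-mass is of order $\varepsilon^2$. Therefore only $O(\varepsilon^{-4})$ of the parts of $J$ contain such an $m$. By hypothesis, each of them contributes $o(1)$ to $\sum_J\kappa_m\langle a,d_m\rangle$. On the other parts, (3.4) gives $\|d_m\|\le2\varepsilon+o(1)$. The whole sum is thus $O(\varepsilon)+o(1)$, as required.

Next put $c_m=(\varphi_m+\psi_m)/2$. Then $\operatorname{dist}(c_m,C)\to0$ and $\operatorname{dist}(Ac_m,Q)^2\le E_m$. Along a subsequence with $E_m\to0$, every weak cluster point $c$ of $c_m$ lies in $\Theta$, and so $\langle a,c-z\rangle\le0$. Hence, for every $\varepsilon>0$, there is $M$ such that

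$$\langle a,c_m-z\rangle\le\varepsilon+ME_m\qquad\text{for all large }m.$$

Substitute $\phi_{m+1}=c_m-d_m/2+O(\kappa_m)$ into (3.3). Since eventually $M\kappa_m\le1-\kappa_m$,

$$b_{m+1}\le(1-\kappa_m)b_m+\varepsilon\kappa_m-\tfrac12\kappa_m\langle a,d_m\rangle+O(\kappa_m^2+\vartheta_{m+1}).$$

Lemma 2.2 gives $b_m\to0$. Hence $\varphi_m\to z$ and $\phi_m\to z$. □

**Theorem 3.3.** *If (A1)–(A4) and (B) hold, then every sequence $\{\phi_m\}$ generated by Algorithm 3.1 converges strongly to $\Pi_\Theta^e(\phi_1)$.*

*Proof.* For a bounded real sequence $\{h_m\}$ and an interval $I$, summation by parts gives

$$\Big|\sum_I\kappa_mh_m\Big|\le\|h\|_\infty\Big(\sum_I|\kappa_m-\beta_m-\beta_{m+1}|+2\sup_{m\ge\min I}|\beta_m|\Big)+\Big(\sum_I\beta_{m+1}^2\Big)^{1/2}\Big(\sum_I(h_m+h_{m+1})^2\Big)^{1/2}. \tag{3.7}$$

Take $h_m=\langle a,d_m\rangle$. By (B) and Lemma 3.2(i), the right side tends to zero uniformly over late intervals with $\omega(I)\le1$. Lemma 3.2(ii) completes the proof. □

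For the Euclidean kernel, Lemma 3.2(i) can be replaced by a bound on the number of fluctuations. The second part of the next proof uses an approximate form of self-contractedness, a notion studied in [6].

**Lemma 3.4.** *Let $\|A\|\le1$, $z\in\Theta$ and $T=P_C(I-2A^*(I-P_Q)A)$. Let $x_j=T^jx_0$, where $x_0\in C$ and $\|x_0-z\|\le R$ with $R>0$.*

(i) *There is an absolute constant $M$ such that $\|x_{n+2k}-x_n\|^2\le MR^2k/(n+1)$ for all $n,k\ge0$.*

(ii) *Let $\|a\|\le1$, and let $j_1<k_1\le j_2<\dots\le j_N<k_N$ have the same parity. If $|\langle a,x_{j_p}-x_{k_p}\rangle|\ge\varepsilon R>0$ for every $p$, then $N$ is bounded by a function of $\varepsilon$ alone.*

*Proof.* Translate and scale so that $z=0$ and $R=1$. The implied constants below are absolute.

(i) Put $p_j=P_QAx_j$, $y_j=Ax_j-p_j$, $g_j=A^*y_j$ and $n_j=x_j-2g_j-x_{j+1}$. We have

$$\langle g_i,x_j-g_j\rangle=\langle y_i,p_j\rangle+\langle y_i,(I-AA^*)y_j\rangle.$$

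The projection inequalities and the positivity of $I-AA^*$ show that $\gamma_j=\langle g_j,x_j-g_j\rangle\ge0$ and

$$\langle g_i,x_j-g_j\rangle\le\gamma_i+\gamma_j,\qquad \langle n_i,x_j\rangle\le\langle n_i,x_{i+1}\rangle. \tag{3.8}$$

Moreover,

$$\|x_j\|^2-\|x_{j+1}\|^2=4\gamma_j+2\langle n_j,x_{j+1}\rangle+\|n_j\|^2.$$

The three terms on the right are nonnegative, so each has sum at most $1$.

Fix $n$ and define

$$W_l=\sum_{j=0}^n\langle x_j,x_{j+l}\rangle,\quad U_l=\sum_{j=0}^n\langle n_j,x_{j+l}\rangle,\quad V_l=\sum_{j=0}^n\langle x_j,n_{j+l}\rangle.$$

By (3.8), $U_l,V_l\le1$, and also $U_1\ge0$. Note that

$$4\langle g_i,x_j-g_j\rangle=\langle x_i-x_{i+1}-n_i,\ x_j+x_{j+1}+n_j\rangle.$$

For $l\ge1$, sum the first inequality of (3.8) along $i=j+l$, and then along $j=i+l$. Shifting a summation index by one costs $O(1)$, and the terms $\langle n_i,n_j\rangle$ have sum $O(1)$. Hence

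$$\begin{aligned}W_{l-1}-W_{l+1}+U_l-U_{l+1}-V_l-V_{l-1}&\le O(1),\\ W_{l+1}-W_{l-1}+V_l-V_{l-1}-U_l-U_{l+1}&\le O(1).\end{aligned}$$

Their sum bounds $U_{l+1}+V_{l-1}$ from below. Thus $|U_l|$ and $|V_{l-1}|$ are $O(1)$ for all $l\ge1$, and the first inequality gives $W_{l-1}-W_{l+1}\le O(1)$. Summing over odd $l<2k$, we get

$$\sum_{j=0}^n\|x_{j+2k}-x_j\|^2\le2(W_0-W_{2k})=O(k).$$

The summands are nonincreasing because $T$ is nonexpansive. This proves (i).

(ii) By (i), $k_p+1\ge(1+2\varepsilon^2/M)(j_p+1)$. Keeping every $L$th pair, with $L$ depending only on $\varepsilon$, we may assume that $j_{p+1}+1\ge4(k_p+1)$.

Fix $q$ and $n\in\{j_q,k_q\}$. If $p<q$ and $i\le i'\le k_p$ have the same parity, then

$$\|x_{i'}-x_n\|\le\|x_{i'}-x_{n+i'-i}\|+\|x_{n+i'-i}-x_n\|\le\|x_i-x_n\|+O(2^{p-q}).$$

So the bounded sequence $\|x_i-x_n\|^2$, for $i=j_1,k_1,\dots,j_{q-1},k_{q-1}$, has total increase $O(1)$, and hence total variation $O(1)$.

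Put $D_p=x_{j_p}-x_{k_p}$. Subtracting the sequences for $n=j_q$ and $n=k_q$ gives $\sum_{p<q}|\langle D_p,D_q\rangle|=O(1)$. With suitable signs,

$$N^2\varepsilon^2\le\Big\|\sum_p\pm D_p\Big\|^2=O(N),$$

which proves (ii). □

**Theorem 3.5.** *Fix sequences $\{\kappa_m\}$, $\{\vartheta_m\}$ and $\{s_m\}$ as above, and let $e=\frac\alpha2\|\cdot\|^2$. If (E) holds, then Algorithm 3.1 converges strongly to $P_\Theta\phi_1$ on every problem satisfying (A2) and (A3). If (E) fails, then there is a one-dimensional problem on which it fails to converge for every admissible choice of inertial parameters.*

*Proof.* Assume (E). Fix $\varepsilon\in(0,1)$ and split a late interval $I$ with $\omega(I)\le1$ into $O(1/\varepsilon)$ intervals of $\omega$-mass at most $\varepsilon$. By (3.2),

$$\psi_m=T\psi_{m-1}+O(\omega_{m-1}+\omega_m).$$

On a part starting at $n$, nonexpansiveness therefore gives $d_{n+j}=x_j-x_{j+1}+O(\varepsilon)$, where $x_j=T^j\psi_{n-1}$.

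Apply Lemma 3.4(ii) to the even and to the odd indices. It follows that $I$ can be split into a number of intervals, bounded independently of $I$, on each of which $(-1)^m\langle a,d_m\rangle$ is constant up to $O(\varepsilon)$. By (E),

$$\sum_I\kappa_m\langle a,d_m\rangle=O(\varepsilon)+o(1).$$

Hence Lemma 3.2(ii) applies.

For the converse we use a reflection of the line, in the spirit of [12]. Take $C=\mathbb R$, $Q=\{0\}$, $A=1$ and $\phi_1=1$. Then

$$\phi_{m+1}+\phi_m=\kappa_m+O(\omega_m|\phi_m|+\vartheta_m).$$

If $\{\phi_m\}$ converges, its limit is $0$. Multiplying by $(-1)^m$ and summing over an interval then gives (E). □

**Remark 3.6.** Condition (B) holds with $\beta_m=\kappa_m/2$ under the condition of Wittmann or that of Xu. It holds with $\beta_m=0$ if $\kappa_m=o(2-s_m)$. No constant $s_m>2$ is admissible, since the scalar example above is then unbounded for large $\phi_2$.

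## 4. Main Results: COUNTEREXAMPLES FOR BREGMAN KERNELS

In this section we show that (B) is necessary. We first turn its failure into a sequence of test functions.

**Lemma 4.1.** *Suppose that (B) fails. Then there are $c_0>0$, infinitely many disjoint intervals $I$ with $\omega(I)\le3$, and numbers $w_m\in[-1,1]$ on these intervals with the following properties. Put $\Delta_m=w_m-w_{m-1}$, with $\Delta_m=0$ at the first index of each $I$ and outside the intervals.*

(i) *$\sum_I(-1)^m\kappa_mw_m\ge c_0$, $\sum_I\Delta_m^2\le1$ and $\Delta_m\to0$.*

(ii) *The indices of $I$ with $\Delta_m\ne0$ split into intervals, called runs, on which $\Delta_m$ is constant. The absolute values of these constants have sum at most $9/c_0$.*

*Proof.* Partition the positive integers into intervals $I$ with $1\le\omega(I)\le3$. Finite-dimensional minimax duality gives

$$\min_\beta\Big\{\sum_I|\kappa_m-\beta_m-\beta_{m+1}|+\Big(\sum_I\beta_m^2\Big)^{1/2}\Big\}=\max\Big\{\sum_I(-1)^m\kappa_mw_m:\ |w_m|\le1,\ \sum_I\Delta_m^2\le1\Big\},$$

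where $\beta$ vanishes at $\min I$ and at $1+\max I$. If these values tended to zero, the minimizers would combine to give (B). So they are at least $3c_0>0$ on infinitely many intervals.

On such an interval, extend a maximizer constantly to both sides and replace it by its moving average of length $L=\lceil(\max_I\kappa_m)^{-1/4}\rceil$. The constraints are preserved, and the increments are now at most $2/L\to0$. The objective changes by at most $L(3\max_I\kappa_m)^{1/2}\to0$.

Next choose nodes in $I$, starting at $\min I$. Each new node is the first index at which $w$ differs by at least $c_0/9$ from its value at the previous node. Interpolate linearly between the nodes, and keep $w$ constant after the last one. For late intervals this changes $w$ by at most $c_0/3$, and so changes the objective by at most $c_0$. It increases neither $\max|\Delta_m|$ nor $\sum\Delta_m^2$. After discarding finitely many intervals, (i) holds.

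A run with slope $\Delta$ contributes at least $c_0|\Delta|/9$ to $\sum\Delta_m^2$, which gives (ii). □

**Theorem 4.2.** *Let $\{\kappa_m\}$, $\{\vartheta_m\}$ and $\{s_m\}$ be as in Section 3, and suppose that (B) fails. Then there exist*

- *a separable Hilbert space $H_1=H_2$ and a nonzero orthogonal projection $A$,*
- *a bounded closed convex set $C\ni0$, with $Q=\{0\}$,*
- *a kernel $e$ satisfying (A1) with $\alpha=1$, whose gradient is uniformly continuous on $H_1$,*
- *starting points and numbers $\varpi_m^*>0$,*

*such that Algorithm 3.1 with $\sigma_m=s_m$ does not converge weakly for any admissible inertial parameters with $\varpi_m\le\varpi_m^*$.*

*Proof.* We prescribe the orbit and then interpolate the kernel, as is done in the study of worst cases of Bregman methods [8]. Let $K$ be a large absolute constant, and let $\varepsilon\in(0,1)$ be small in terms of $K$ and $c_0$. The constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ are independent of $K$ and $\varepsilon$.

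**Step 1. A planar orbit with varying kernels.** With the data of Lemma 4.1, put $\eta_m=\varepsilon\Delta_m$ and

$$\lambda_m^0=\omega_m+K\eta_m^2+K|\eta_m|\,\mathbf 1_{\{m\text{ is the first or last index of a run}\}},\qquad \lambda_m=\sup_i\lambda_i^0\exp(-|m-i|/K).$$

Then $\lambda_m\to0$ and $|\log(\lambda_{m+1}/\lambda_m)|\le1/K$. By Lemma 4.1, the sums $\lambda(I)$ are bounded over the intervals of that lemma.

Let $[j,k]$ denote the indices between $j$ and $k$, inclusive and in either order, and put $\mu(j,k)=\lambda([j,k])$. We have

$$|\eta_k|\min\Big\{1,\sum_{i\in[j,k]}|\eta_i|\Big\}\le\frac{\mu(j,k)}K. \tag{4.1}$$

Indeed, if $\eta_k\ne0$, then $[j,k]$ either lies in the run of $k$ or contains an endpoint of that run.

Identify $\mathbb R^2$ with $\mathbb C$, and define convex functions

$$f_m(x)=\int_0^{|x|}t\min\{\lambda_m,t/K\}\,dt.$$

Start with $v_2=0$. Given $v_m$, put $r_m=|v_m|$. Let $\hat\eta_m=\eta_m$ if $r_m\ge K(\lambda_m+|\eta_m|)$, and $\hat\eta_m=0$ otherwise. Define $x_m$ by

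$$(1+\zeta_m)x_m=v_m,\qquad \zeta_m=\min\{\lambda_m,|x_m|/K\}+\mathrm i\hat\eta_m.$$

There is exactly one solution, because the modulus of the left side increases continuously from $0$ to $\infty$ with $|x_m|$. Put

$$F_m(x)=f_m(x)+\langle\mathrm i\hat\eta_mx_m,x\rangle,\qquad v_{m+1}=\kappa_m+(1-\kappa_m)(v_m-s_mx_m).$$

Thus $(I+\nabla F_m)x_m=v_m$. We also define

$$x'_{m+1}=(I+\nabla F_{m+1})^{-1}(v_m-s_mx_m).$$

Since $s_m\in[1,2]$,

$$r_m^2-|v_m-s_mx_m|^2\ge2\operatorname{Re}\zeta_m\,|x_m|^2. \tag{4.2}$$

Hence $r_m\le1$ and $|\zeta_m|\le2/K$. Expanding $1-s_m/(1+\zeta_m)$, and using the nonexpansiveness of $(I+\nabla F_m)^{-1}$, we obtain

$$v_{m+1}=\kappa_m-\exp(-2\mathrm i\hat\eta_m)v_m+O(\lambda_mr_m),\qquad |x'_m-x_m|\le2\kappa_{m-1}\le6\lambda_m. \tag{4.3}$$

In particular,

$$|r_j-r_k|+K|\lambda_j-\lambda_k|\lesssim\mu(j,k). \tag{4.4}$$

**Step 2. The sequence $\{x_m\}$ does not converge.** We have $v_{m+1}+v_m\to0$ and $x_m-v_m\to0$, so convergence would force $r_m\to0$. Suppose that this is the case.

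Replace $\hat\eta_m$ by $\eta_m$ in (4.3). The additional error is at most $2K|\eta_m|(\lambda_m+|\eta_m|)$. On an interval $I$ from Lemma 4.1, all errors together have sum $O(K\varepsilon^2)+o(1)$. Multiply by $(-1)^m\exp(2\mathrm i\varepsilon w_m)$ and sum over $I$. The terms containing $v_m$ telescope, and the imaginary part gives

$$2\varepsilon c_0-4\varepsilon^3\le\sum_I(-1)^m\kappa_m\sin(2\varepsilon w_m)\le O(K\varepsilon^2)+o(1).$$

This is impossible for small $\varepsilon$.

**Step 3. Lifting the orbit.** We now add coordinates which record the passage of time, so that one kernel can reproduce all the $F_m$. Let

$$H_1=\mathbb C\oplus\mathbb R\oplus\ell_2\oplus\ell_2,$$

and let $\{\xi_m\}$ be the standard basis of $\ell_2$. Call $m$ *high* if $r_m\ge K\lambda_m/2$, and *active* if $r_m\ge K\lambda_m/8$. Set $\theta_2=1$, $t_2=0$, $\delta_1=0$, and for $m\ge2$,

$$\delta_m=\begin{cases}\lambda_mr_m^2/256,&m\text{ active},\\ (1-\kappa_{m-1})\theta_m^2/64,&\text{otherwise},\end{cases}$$

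$$\theta'_{m+1}=(1-\tfrac{s_m}4)\theta_m,\qquad t'_{m+1}=t_m+\sqrt{\delta_m}\,\xi_m,\qquad (\theta_{m+1},t_{m+1})=(1-\kappa_m)(\theta'_{m+1},t'_{m+1}).$$

The *points of stage $m$* and their associated vectors are

$$\begin{aligned}\phi_m&=\big(x_m,\theta_m,t_m,(1-\kappa_{m-1})\sqrt{\delta_{m-1}}\,\xi_{m-1}\big),& q(\phi_m)&=\big(\nabla F_m(x_m),3\theta_m,t_m,4\sqrt{\delta_m}\,\xi_m\big),\\ \psi_{m-1}&=\big(x'_m,\theta'_m,t'_m,\sqrt{\delta_{m-1}}\,\xi_{m-1}\big),& q(\psi_{m-1})&=\Big(\nabla F_m(x'_m),3\theta'_m,t'_m,\tfrac{4\sqrt{\delta_m}}{1-\kappa_{m-1}}\xi_m\Big).\end{aligned}$$

Stage $2$ contains only $\phi_2$.

For active $m$, the right side of (4.2) is at least $\delta_m$. For the other $m$ we have $\delta_m\le\theta_m^2$. By convexity of the squared norm,

$$r_{m+1}^2+\|t_{m+1}\|^2\le\kappa_m+(1-\kappa_m)(r_m^2+\|t_m\|^2+\theta_m^2).$$

Since $\sum\theta_m^2<\infty$, all the points and vectors above are bounded.

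Let $P$ and $\tilde P$ be points of stages $j\ne k$. Let $D$ be the squared distance between their third components, and write $\mu=\mu(j,k)$. We claim that

$$D\gtrsim r_l^2\min\{\mu,r_l\}\qquad\text{if }l\in\{j,k\}\text{ is high}. \tag{4.5}$$

By symmetry, let $l=j$. By (4.4), there is an absolute $c\in(0,1/2)$ such that $\mu(i,j)\le cr_j$ implies $r_i\ge r_j/2$ and $K\lambda_i\le4r_j$. Such indices are active and satisfy $\delta_i\gtrsim\lambda_ir_j^2$.

Let $\Sigma$ be the sum of $\delta_i$ over those of these indices with $\min\{j,k\}\le i<\max\{j,k\}$. For large $K$, each corresponding $\lambda_i$ is small compared with $cr_j$, and neighbouring values of $\lambda_i$ are comparable. Therefore

$$\Sigma\gtrsim r_j^2\min\{\mu,r_j\}.$$

If $k<j$, the corresponding coordinates of the third component vanish in $\tilde P$ and are at least $\sqrt{\delta_i}/2$ in $P$. So $D\ge\Sigma/4$. Taking $k=2$, where $r_2=0$ and $t_2=0$, also shows that the third component $t$ of $P$ satisfies $\|t\|^2\gtrsim r_j^3$.

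If $k>j$, the coordinates $i<j$ of the third component of $\tilde P$ are those of $t$ multiplied by a common factor $\pi\in(0,1]$. Its coordinates $j\le i<k$ are at least $\pi\sqrt{\delta_i}$, while those of $t$ vanish. Hence $D\ge(1-\pi)^2\|t\|^2+\pi^2\Sigma$. This proves (4.5).

**Step 4. Comparing the planar kernels.** Keep this notation, and let $y\in\{x_j,x'_j\}$ be the first component of $P$. We show that

$$F_k(y)-F_j(y)=[f_k(y)-f_j(y)]-\langle\mathrm i\hat\eta_jx_j,y\rangle+\langle\mathrm i\hat\eta_kx_k,y\rangle\lesssim D/K. \tag{4.6}$$

If $j$ is not high, then $\hat\eta_j=0$ and $|y|\le K\lambda_j$. Thus $f_j(y)=|y|^3/(3K)\ge f_k(y)$, and the first two terms have nonpositive sum.

If $j$ is high, then $|y|\le2r_j$ and

$$f_k(y)-f_j(y)\le\tfrac12|y|^2\min\{|\lambda_k-\lambda_j|,|y|/K\},\qquad |\langle\mathrm i\hat\eta_jx_j,y\rangle|\le6\lambda_jr_j^2/K.$$

Both bounds are $O(D/K)$ by (4.4) and (4.5).

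For the last term we may assume that $\hat\eta_k\ne0$. Then $k$ is high and $\lambda_k,|\eta_k|\le r_k/K$. In particular, this term is at most $r_k^2|y|/K$.

*Case 1: $|y|\le3r_k$.* The term is at most $3r_k^3/K$. Iterating (4.3), and using $|\arg(1+\zeta_i)|\le|\eta_i|$, we also get

$$\operatorname{dist}(y,\mathbb Rx_k)\lesssim\mu+r_k\min\Big\{1,\sum_{i\in[j,k]}|\eta_i|\Big\}.$$

By (4.1), the term is therefore $O(r_k^2\mu/K)$. The two bounds and (4.5) give $O(D/K)$.

*Case 2: $|y|>3r_k$.* The term is at most $|y|^3/(9K)$. If $j$ is high, then $r_k<2r_j/3$, so $\mu\gtrsim r_j$ and $D\gtrsim r_j^3$, which suffices. If $j$ is not high, the term is absorbed by

$$f_k(y)-f_j(y)\le\tfrac12\lambda_k|y|^2-\frac{|y|^3}{3K}\le-\frac{|y|^3}{6K}.$$

This proves (4.6). For large $K$ we conclude that $F_k(y)-F_j(y)\le D/4$. This inequality is trivial when $j=k$.

**Step 5. One kernel.** To a point $P=(y,\theta,t,u)$ of stage $j$ assign the value

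$$G_P=F_j(y)+\tfrac32\theta^2+\tfrac12\|t\|^2.$$

For a point $\tilde P=(\tilde y,\tilde\theta,\tilde t,\tilde u)$ of stage $k$, Step 4 gives

$$G_P-G_{\tilde P}-\langle q(\tilde P),P-\tilde P\rangle\ge B_{f_k}(y,\tilde y)+\tfrac32(\theta-\tilde\theta)^2+\tfrac14\|t-\tilde t\|^2-\frac{4\delta_k}{1-\kappa_{k-1}}\mathbf 1_{\{j=k+1\}}.$$

Suppose that $j=k+1$. If $k$ is not active, the last term is at most $(\theta-\tilde\theta)^2$ in absolute value, because $|\theta-\tilde\theta|\ge\theta_k/4$.

If $k$ is active, then $\kappa_{k-1}\le1/2$, and (4.3) gives $\tilde y=v_k+O(r_k/K)$ and $y=-v_k+O(r_k/K)$. Since $f_k\ge f_k(0)=0$,

$$B_{f_k}(y,\tilde y)\ge-\langle\nabla f_k(\tilde y),y\rangle\ge\frac{\lambda_k}{16}\cdot\frac{r_k^2}2=8\delta_k.$$

Thus, for all pairs of points,

$$G_P-G_{\tilde P}-\langle q(\tilde P),P-\tilde P\rangle\ge\tfrac12(\theta-\tilde\theta)^2+\tfrac14\|t-\tilde t\|^2. \tag{4.7}$$

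We check the remaining hypothesis of Lemma 2.3. Suppose that $\|q(P)-q(\tilde P)\|\ge\rho>0$. All components of $q$ except the third tend to zero as the stage increases. So $\|t-\tilde t\|\ge\rho/2$ if both stages are sufficiently large. If one stage is bounded, then $|\theta-\tilde\theta|$ is bounded below, since

$$\theta_2>\theta'_3>\theta_3>\theta'_4>\cdots.$$

In either case the right side of (4.7) has a positive lower bound depending on $\rho$ but not on the pair.

Let $G$ be given by Lemma 2.3, and put $e=\frac12\|\cdot\|^2+G$. This kernel satisfies (A1) with $\alpha=1$, its gradient is uniformly continuous, and $\nabla e(P)=P+q(P)$ at all the prescribed points.

**Step 6. The problem.** Let $A$ be the orthogonal projection which deletes the third component, and put

$$Q=\{0\},\qquad C=\overline{\operatorname{conv}}\big(\{0\}\cup\{\psi_m:m\ge2\}\big),\qquad \phi_0=\phi_1=(\nabla e)^{-1}(1,0,0,0).$$

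Then $0\in\Theta$. The definitions in Steps 1 and 3 give

$$\nabla e(\phi_{m+1})=\kappa_m\nabla e(\phi_1)+(1-\kappa_m)\nabla e(\psi_m).$$

Consider $n_m=\nabla e(\phi_m)-s_mA\phi_m-\nabla e(\psi_m)$. Its first two components vanish, its third is $-2\sqrt{\delta_m}\,\xi_m$, and its fourth is

$$3\sqrt{\delta_m}\,\xi_m-(s_m-1)(1-\kappa_{m-1})\sqrt{\delta_{m-1}}\,\xi_{m-1}-\frac{4\sqrt{\delta_{m+1}}}{1-\kappa_m}\xi_{m+1}.$$

Consequently,

$$\langle n_m,\psi_m\rangle=\delta_m>0,\qquad \langle n_m,\psi_j\rangle\le0\quad(j\ne m).$$

Since the points $\psi_j$ are bounded, every vector $n$ sufficiently close to $n_m$ satisfies $\langle n,x-\psi_m\rangle\le0$ for all $x\in C$. Replacing $\phi_m$ by the inertial point $\varphi_m$ changes $n_m$ by at most a constant times $\varpi_m$. By (2.1), there is $\varpi_m^*>0$ such that the projection in (3.1) is still exactly $\psi_m$ whenever $\varpi_m\le\varpi_m^*$.

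By induction, Algorithm 3.1 generates the prescribed points $\phi_m$. Their first components do not converge, by Step 2. Hence $\{\phi_m\}$ does not converge weakly. □

Theorems 3.3 and 4.2 give the following characterization. It also holds with the requirement $\tau_m>0$ of [10].

**Corollary 4.3.** *Fix $\{\kappa_m\}$ and $\{\vartheta_m\}$ as in Algorithm 3.1 and $\{s_m\}$ as in (A4). The algorithm converges strongly to $\Pi_\Theta^e(\phi_1)$ for all data satisfying (A1)–(A3), all starting points and all admissible inertial parameters if and only if (B) holds.*

**Example 4.4.** For the parameters (1.4), put

$$\beta_m=\frac1{4m}-(-1)^m\frac{\sin(m^p)}{4p\,m^p}.$$

The mean value theorem gives $\beta_m+\beta_{m+1}=\kappa_m+o(1/m)$. Since $\beta_m\to0$, telescoping proves (E) for every $p\in(0,1)$. If $p>1/2$, then $\beta_m^2=o(1/m)$, so (B) holds.

If $p\le1/2$, take $I=[n,2n]$ and $h_m=(-1)^m\cos(m^p)$. Then $\omega(I)\le1$ for large $n$, and

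$$\sum_I(h_m+h_{m+1})^2=O(n^{2p-1})=O(1),\qquad \sum_I\kappa_mh_m\to\frac{\log2}8.$$

By (3.7), condition (B) fails. For these weights the Euclidean algorithm converges strongly on every consistent SFP, while the Bregman algorithm can fail to converge weakly.

**Remark 4.5.** The examples of Theorem 4.2 are infinite-dimensional, and we do not claim that their kernels have Lipschitz gradients. We have not determined the exact condition for finite-dimensional problems or for kernels with Lipschitz gradient. By Theorems 3.3 and 3.5, it lies between (E) and (B) in both cases.
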